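# Characterizing the efficiency of covariate-balancing designs via linear smoothers

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting a random sample into two groups that look alike is a basic operation in experimental design and in data compression. When the outcome regression is known to lie in a function class, a good split can reduce variance without any model being fitted. Existing guarantees concern particular classes, and it has remained unclear which classes can be balanced at all. We answer this question for every bounded class and every covariate distribution. Any rule for splitting $n$ points can be converted into a stable linear smoother on $2n$ points whose prediction error is at most six times the imbalance of the rule, for all functions at once. Conversely, stable linear smoothers can be converted into splitting rules at a polylogarithmic cost in sample size. The two problems therefore have the same polynomial minimax rates, down to $1/n$. We also prove a criterion with no logarithmic loss: design alone attains the semiparametric efficiency bound uniformly over a class if and only if $o(n)$ fixed features approximate that class. In particular, no design can exploit sparsity as regression adjustment does, and on single-index models the best design has the same staircase of limiting errors as kernel regression. The main tool is a determinant inequality for arbitrary signings of a random subset.

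## 1 Introduction

A randomized experiment compares two groups, and part of its error comes from chance differences in their covariates. There are two ways to remove this error. The analyst can learn the outcome regression and adjust for it, or the designer can choose groups in which its averages nearly agree. The second task also appears in machine learning as thinning, where one of the groups is kept as a summary of the data [6, 7].

The reach of adjustment is well understood. With cross-fitting, any learner that is consistent in mean square attains the efficiency bound of Hahn [14], as shown in [20, 25]. Adjustment thus inherits the ability of modern learners to exploit sparsity and other hidden structure [4].

Much less is known about design. Matched pairs attain the bound in fixed dimension [1]. Kallus [16] optimizes the assignment against a specified space of functions. Harshaw et al. [15] show that the Gram–Schmidt walk [2] has a variance bounded by the loss of a ridge regression. The closest work to ours is that of Cytrynbaum [8], who examines the limits of design beyond low dimension and builds Gram–Schmidt designs for particular function spaces, as a counterpart to high-dimensional adjustment. Lower bounds in discrepancy theory mostly concern worst-case point sets [19, 21] or specific random ensembles [10, 24]. To our knowledge, the general question has remained open: given a function class and a distribution, how well can the best design do, and when can it replace adjustment?

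We show that the best design is as powerful as the best *linear* method of prediction. This is not obvious, because a design may search through all $2^n$ assignments and depend on the covariates in any way. The known obstructions also vary with the distribution. For Gaussian covariates, a union bound shows that there are too few assignments. For discrete covariates that bound can fail, and the obstruction is parity. Our argument covers both cases with a single inequality.

We make three contributions. First, we give reductions in both directions between designs and stable linear smoothers, which identify the minimax exponent of design. Second, we give a necessary and sufficient condition for attaining the efficiency bound by design. Third, when the condition fails, we bound the remaining variance from both sides with leading constant one. These bounds give exact limits in standard high-dimensional models.

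## 2 Setting and Notation

Let $\mathbf X=(X_1,\dots,X_n)$ be i.i.d. from a distribution $P$ on a standard Borel space $\mathcal X$. We write $f(\mathbf X)$ for the vector with entries $f(X_i)$. Norms and inner products of functions are those of $L^2(P)$, and logarithms are natural.

A **design** $D$ is any measurable, possibly randomized rule that maps $\mathbf X$ to an assignment $\mathbf Z\in\{-1,1\}^n$ without seeing outcomes. Its **imbalance** at $f$ is

$$V(D,f)=\frac1n\,\mathbb E\Big[\Big(\sum_{i=1}^n Z_if(X_i)\Big)^2\Big].$$

Multiplying $\mathbf Z$ by an independent fair sign does not change the imbalance, so we may assume $\mathbb E[\mathbf Z\mid\mathbf X]=0$. Independent coin flips give $V(D,f)=\|f\|^2$.

To connect imbalance with efficiency, let the units be i.i.d. with square-integrable potential outcomes $Y(1),Y(-1)$. Put $\Delta=Y(1)-Y(-1)$, $\bar Y=(Y(1)+Y(-1))/2$ and $f(x)=\mathbb E[\bar Y\mid X=x]$. The unadjusted estimator of $\mathbb E\Delta$ is

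$$\hat\tau=\frac2n\sum_iZ_iY_i(Z_i)=\frac1n\sum_i\Delta_i+\frac2n\sum_iZ_i\bar Y_i .$$

It is unbiased and the two sums are uncorrelated, so

$$n\operatorname{Var}(\hat\tau)=\nu_*^2+4V(D,f),\qquad \nu_*^2=\operatorname{Var}\Delta+4\,\mathbb E\operatorname{Var}(\bar Y\mid X).$$

Here $\nu_*^2$ is Hahn's bound. Imbalance is therefore the excess variance, up to a factor of four.

Throughout, $\mathcal F$ is a nonempty class of measurable functions with $|f|\le1$. We study

$$V_n=\inf_D\sup_{f\in\mathcal F}V(D,f),$$

where the design may depend on both $\mathcal F$ and $P$.

A **linear smoother** on $N$ points is a measurable map $A:\mathcal X^N\to\mathbb R^{N\times N}$ with unit diagonal. It predicts the label $y_i$ by $-\sum_{j\ne i}A_{ij}y_j$, so $Ay$ is the vector of leave-one-out residuals. With $\mathbf X\sim P^N$, its risk is

$$R(A,f)=\frac1N\,\mathbb E\,\|A(\mathbf X)f(\mathbf X)\|^2 .$$

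We call $A$ **$B$-stable** if every column always has squared norm at most $B$. Independent mean-zero label noise with variance $\sigma^2(x)$ then adds at most $B\,\mathbb E\sigma^2(X)$ to the leave-one-out error. Let $R_N$ be the infimum of $\sup_{f\in\mathcal F}R(A,f)$ over 6-stable smoothers on $N$ points.

Finally, for an integer $m\ge0$, the **width** of $\mathcal F$ is

$$w_m=\inf\Big\{\sup_{f\in\mathcal F}\langle f,(I-\Pi)f\rangle:\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le m\Big\},$$

where $\Pi$ ranges over self-adjoint operators on $L^2(P)$. This is the squared error of the best random set of features of expected size at most $m$, a form of the probabilistic dimension complexity of [17]. It is equivalent to the Kolmogorov width $d_m=\inf_{\dim E\le m}\sup_{f\in\mathcal F}\operatorname{dist}(f,E)$:

$$\tfrac12d_{2m}^2\le w_m\le d_m^2. \tag{1}$$

For the right inequality, take $\Pi$ to be a projection. For the left, let $\Pi'$ project onto the eigenvectors of $\Pi$ with eigenvalue at least $1/2$. It has rank at most $2m$, and $I-\Pi'\preceq2(I-\Pi)$.

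## 3 Balancing as Linear Prediction

A balanced assignment is an approximate linear relation $\sum_iZ_if(X_i)\approx0$ among the labels. One such relation is too weak to predict any individual label. To obtain more, we take $2n$ points and run the design on a random half of them. The design chooses the signs in each relation, but it has no control over which points occur. We show that this forces the relations to span a large volume, enough to solve for each label in terms of the others.

In the other direction, we assign units one at a time in random order. Each assignment creates a rounding error. A smoother expresses the current unit as a combination of unassigned units, and we shift their assignment probabilities to compensate. Only the prediction residual is left uncorrected. Updates of this form are known in survey sampling as correlated Poisson sampling [5, 13]. What we add is the choice of weights and its analysis.

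### 3.1 Statistical Properties

#### 3.1.1 Equivalence of Designs and Smoothers

**Theorem 1.** *For every design $D$ on $n$ points there is a 6-stable linear smoother $A$ on $2n$ points such that, for every $P$ and every $f\in L^2(P)$,*

$$R(A,f)\le6\,V(D,f).$$

The proof is in Appendix A.1. No regularity is required of the design. For example, it may be an exact minimizer of any balance criterion.

**Theorem 2.** *Let $n\ge2$, and let $A_N$ be a $B$-stable smoother on $N$ points for each $N\le n$. Put $\beta=1/(32B\log^2n)$. There is a design $D$ on $n$ points such that, for every $P$ and every $f\in L^2(P)$,*

$$V(D,f)\le\frac1n\sum_{r=1}^nR\big(A_{\lceil\beta r\rceil},f\big)+\frac{\|f\|^2}{n}.$$

This is proved in Appendix A.2, together with the following consequence.

**Corollary 3.** *For every $\mathcal F$, $P$ and $n\ge2$, with $\beta=1/(192\log^2n)$,*

$$\frac16R_{2n}\le V_n\le\frac1n\sum_{r=1}^nR_{\lceil\beta r\rceil}+\frac1n .$$

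*For fixed $\mathcal F$, $P$ and $a\in(0,1]$, we have $V_n\le n^{-a+o(1)}$ if and only if $R_n\le n^{-a+o(1)}$. If $R_n=n^{-a+o(1)}$, then $V_n=n^{-a+o(1)}$.*

The restriction $a\le1$ is necessary. If $\mathcal F$ contains only the constant $1$, then $R_N=0$ for $N\ge2$, while $V_n=1/n$ for odd $n$.

#### 3.1.2 A Necessary and Sufficient Condition for Efficiency

In high-dimensional problems the class changes with $n$, and even a constant factor in sample size can decide whether the bound is attained. The next result loses no such factor.

**Theorem 4.** *Let $(\mathcal F_n,P_n)$ be any sequence of classes bounded by one and covariate distributions. The following are equivalent.*

1. *Some sequence of designs attains the efficiency bound uniformly, that is, $V_n(\mathcal F_n)\to0$.*
2. *There are linear spaces $E_n\subset L^2(P_n)$ with $\dim E_n=o(n)$ and $\sup_{f\in\mathcal F_n}\operatorname{dist}(f,E_n)\to0$.*

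*Quantitatively, if $v=V_n+5n^{-1/3}<1$, then for $1\le m\le n$,*

$$w_m\le\frac{31\,n}{m\log(1/v)}. \tag{2}$$

The proof is in Appendix A.4. Adjustment succeeds whenever the class can be learned. Design succeeds only when the features needed for learning can be fixed before any outcome is seen.

#### 3.1.3 The Remaining Variance When Efficiency Fails

**Theorem 5.** *For all integers $m\ge0$ and $m'\ge n$,*

$$\Big(1-7\sqrt{n/m'}\Big)\,w_{m'}\ \le\ V_n\ \le\ w_m+4\,(m/n)^{1/3}.$$

Thus, if the widths at some $m\ll n$ and some $m'\gg n$ have a common limit, $V_n$ has the same limit. The upper bound is an application of the Gram–Schmidt walk guarantee [15]. The lower bound adapts the cut-norm argument of Rudelson and Vershynin [23]. Both are proved in Appendix A.3.

## 4 Examples

**One relevant covariate.** Let $P$ be uniform on $\{-1,1\}^p$ and let $\mathcal F$ consist of the $p$ coordinate functions. These are orthonormal, so $w_m=(1-m/p)_+$. By Theorem 4, design attains the bound exactly when $p=o(n)$. By Theorem 5, $V_n\to1$ when $p/n\to\infty$, so no design has an asymptotic worst-case advantage over coin flips. In contrast, the class can be learned from bounded outcomes as soon as $\log p=o(n)$. Lasso adjustment [4] therefore has no counterpart among designs, even at sparsity one.

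**Single-index models.** Let $P=N(0,I_p)$ and $\mathcal F=\{x\mapsto g(u^\top x):\|u\|=1\}$. Here $g$ is a fixed function with $|g|\le1$ and orthonormal Hermite coefficients $g_j$. If $p^k\ll n\ll p^{k+1}$ for a fixed integer $k\ge0$, then

$$V_n\to T_k:=\sum_{j>k}g_j^2 .$$

For the upper bound, the polynomials of degree at most $k$ have dimension $o(n)$ and approximate each $f\in\mathcal F$ with squared error $T_k$.

For the lower bound, let $\Sigma=\mathbb E_u[f_u\otimes f_u]$ for uniform $u$. Let $\Sigma'$ be its compression to Hermite degrees above $k$. Then $\operatorname{tr}\Sigma'=T_k$ and, for independent uniform $u,u'$,

$$\|\Sigma'\|_{\rm HS}^2=\mathbb E\Big(\sum_{j>k}g_j^2(u^\top u')^j\Big)^2\le\mathbb E(u^\top u')^{2k+2}=O(p^{-k-1}).$$

Averaging over $u$ in the definition of the width gives

$$w_{m'}\ge\sum_{j>m'}\lambda_j(\Sigma)\ge\sum_{j>m'}\lambda_j(\Sigma')\ge T_k-\sqrt{m'}\,\|\Sigma'\|_{\rm HS},$$

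where $\lambda_j$ denotes the $j$th largest eigenvalue. Theorem 5 with $n\ll m'\ll p^{k+1}$ finishes the argument.

This is the staircase found for kernel regression by Ghorbani et al. [12]. For halfspaces, where $g=\operatorname{sign}$, every $T_k$ is positive. No sample size polynomial in $p$ then allows a design to attain the bound, although $n\gg p$ suffices for learning.

**Equal widths with different rates.** Fix $a\in(0,1)$. Under the uniform distribution on $[0,1]$, the Hölder ball of exponent $a/2$ has $w_m\asymp m^{-a}$ [22]. Pairing adjacent order statistics gives $V_n=O(n^{-a})$, and Theorem 5 shows that this is optimal.

Now let $P(j)\propto j^{-1-a}$ on the positive integers, and let $\mathcal F$ contain all functions bounded by one. Averaging over independent random signs $f(j)$ shows that $w_m\ge\sum_{j>m}P(j)$. It also shows that $nV_n$ is at least the expected number of values that occur an odd number of times. These bounds are attained by the first $m$ indicators and by pairing equal values, respectively. Hence $w_m\asymp m^{-a}$ again, but $V_n\asymp n^{-a/(1+a)}$. Widths decide whether the bound is attainable, but they do not determine the rate. Corollary 3 gives the correct exponent in both cases.

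## 5 Case Study: Kernel Thinning

Let $K$ be a measurable kernel with a separable reproducing kernel Hilbert space and $\mathbb EK(X,X)<\infty$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues under $P$. A halving algorithm keeps $n/2$ of $n$ sampled points. The maximum mean discrepancy between the kept points and the full sample is

$$\operatorname{MMD}=\frac1n\Big\|\sum_iZ_iK(X_i,\cdot)\Big\|,$$

where $Z_i=1$ for the kept points and $Z_i=-1$ for the rest.

Carrell et al. [6] show that fast spectral decay is sufficient for accurate thinning. Theorem 1 shows that it is also necessary, for each kernel and distribution. Every halving algorithm satisfies

$$\mathbb E\operatorname{MMD}^2\ \ge\ \frac1{6n}\sum_{j\ge2n}\lambda_j .$$

To see this, apply Theorem 1 to each function in an orthonormal basis of the Hilbert space and sum. The imbalances sum to $n\,\mathbb E\operatorname{MMD}^2$. The risks sum to at least the expected squared distance from $K(X,\cdot)$ to the span of $2n-1$ independent feature vectors. For any fixed subspace of that dimension, the expected squared distance is at least $\sum_{j\ge2n}\lambda_j$.

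## 6 Discussion

The Gram–Schmidt walk has been described as performing regression adjustment by design [15]. Our results show that an interpretation of this kind holds for every design, and that the regression is always linear in the outcomes. Limitations of linear and kernel methods therefore apply to matching, rerandomization and exhaustive optimization alike. More computation does not remove them, and neither does exact knowledge of the covariate distribution.

Our results concern the unadjusted estimator and designs that do not see outcomes. A pilot study can learn which features matter, which amounts to replacing $\mathcal F$ by a smaller class. The reductions are also information-theoretic, and we make no claim about their running time. Finally, we do not know whether the factor $\log^2n$ in Theorem 2 can be removed. It does not affect the exponents in Corollary 3, and it does not enter Theorems 4 and 5.

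## References

1. Y. Bai, J. Romano and A. Shaikh. Inference in experiments with matched pairs. *JASA*, 2022.
2. N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
3. R. Bhatia. *Matrix Analysis*. Springer, 1997.
4. A. Bloniarz, H. Liu, C.-H. Zhang, J. Sekhon and B. Yu. Lasso adjustments of treatment effect estimates in randomized experiments. *PNAS*, 2016.
5. L. Bondesson and D. Thorburn. A list sequential sampling method suitable for real-time sampling. *Scand. J. Statist.*, 2008.
6. A. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. *ICML*, 2025.
7. R. Dwivedi and L. Mackey. Kernel thinning. *JMLR*, 2024.
8. M. Cytrynbaum. The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057, 2026.
9. K. Fan. Minimax theorems. *PNAS*, 1953.
10. C. Franks and M. Saks. On the discrepancy of random matrices with many columns. *Random Structures & Algorithms*, 2020.
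11. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
12. B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
13. A. Grafström. Spatially correlated Poisson sampling. *J. Statist. Plann. Inference*, 2012.
14. J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 1998.
15. C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
16. N. Kallus. Optimal a priori balance in the design of controlled experiments. *JRSS B*, 2018.
17. P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
18. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
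19. L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
20. W. Mou, M. Wainwright and P. Bartlett. Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075, 2022.
21. J. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 2020.
22. A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
23. M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.
24. P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.
25. S. Wager, W. Du, J. Taylor and R. Tibshirani. High-dimensional regression adjustments in randomized experiments. *PNAS*, 2016.

## Appendix A: Mathematical Results

Let $\kappa=3/(2\pi e)$, so that $1/\kappa<6$ and $\log(1/\kappa)<2$. We use the ridge identity: for a bounded operator $\Psi$ and $a,b>0$,

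$$\langle y,(aI+b\Psi\Psi^*)^{-1}y\rangle=\min_t\Big\{\frac{\|y-\Psi t\|^2}{a}+\frac{\|t\|^2}{b}\Big\}. \tag{3}$$

### A.1 From designs to smoothers

The first lemma borrows the binary expansion behind the determinant bound of Lovász, Spencer and Vesztergombi [19]. Their bound concerns the worst subset of points, whereas we need one for a uniformly random subset.

**Lemma A.1.** *Let $\zeta$ be a random vector in $\{-1,0,1\}^k$ such that the set $\{i:\zeta_i\ne0\}$ is uniform over all subsets of $\{1,\dots,k\}$. Then $\det\mathbb E[\zeta\zeta^\top]\ge\kappa^k$.*

*Proof.* Write $M=\mathbb E[\zeta\zeta^\top]$. After multiplying by an independent fair sign, we may assume $\mathbb E\zeta=0$. Take independent copies $\zeta^{(1)},\zeta^{(2)},\dots$ and set

$$G_T=\sum_{t=1}^T2^{t-1}\zeta^{(t)}\in\mathbb Z^k .$$

We claim that $G_T$ is uniform modulo $2^T$. For $T=1$ this is the hypothesis. For $T>1$, write $G_T=\zeta^{(1)}+2G'$, where $G'$ is independent of $\zeta^{(1)}$ and, by induction, uniform modulo $2^{T-1}$. Given $\zeta^{(1)}$, the residue of $G_T$ modulo $2^T$ is uniform among those congruent to $\zeta^{(1)}$ modulo 2. Since $\zeta^{(1)}$ is uniform modulo 2, the claim follows.

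Every value of $G_T$ thus has probability at most $2^{-Tk}$. Let $\xi$ be independent and uniform on $[-\frac12,\frac12)^k$. Then $2^{-T}(G_T+\xi)$ has density at most one, so its differential entropy is nonnegative. Its covariance is

$$C_T=\frac{1-4^{-T}}3M+\frac{4^{-T}}{12}I .$$

The Gaussian maximizes entropy for a given covariance, so $\det(2\pi e\,C_T)\ge1$. Let $T\to\infty$. ∎

**Lemma A.2.** *Let $M\in\mathbb R^{N\times N}$ be positive semidefinite and let $J\subset\{1,\dots,N\}$. Suppose that $\det M_{SS}\ge\kappa^{|S|}$ for every $S\subset J$. Then there is $A\in\mathbb R^{J\times N}$ with $A_{ii}=1$ for all $i\in J$ and $A^\top A\preceq M/\kappa$.*

*Proof.* Let $C$ consist of the columns of $M^{1/2}$ indexed by $J$, so that $C^\top C=M_{JJ}$. Consider the compact convex set

$$\mathcal K=\big\{\big((WC)_{ii}\big)_{i\in J}:\ W\in\mathbb R^{J\times N},\ \|W\|_{\rm op}\le\kappa^{-1/2}\big\}.$$

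By duality of the operator and nuclear norms, its support function at $t\in\mathbb R^J$ is $\kappa^{-1/2}\sum_js_j$. Here $s_1\ge s_2\ge\cdots$ are the singular values of $C\operatorname{diag}(t)$.

Order the coordinates so that $|t_1|\ge|t_2|\ge\cdots$. By eigenvalue interlacing, $(s_1\cdots s_j)^2$ is at least the leading $j\times j$ minor of $\operatorname{diag}(t)M_{JJ}\operatorname{diag}(t)$. Therefore

$$s_1\cdots s_j\ge\prod_{i\le j}\big(\sqrt\kappa\,|t_i|\big)\qquad\text{for every }j.$$

For decreasing nonnegative sequences, domination of all partial products implies domination of the sums [3, Chapter II]. Hence $\kappa^{-1/2}\sum_js_j\ge\sum_i|t_i|\ge\langle t,\mathbf 1\rangle$.

This holds for every $t$, so $\mathbf 1\in\mathcal K$. Take a corresponding $W$ and put $A=WM^{1/2}$. Then $A_{ii}=(WC)_{ii}=1$ and $A^\top A\preceq M/\kappa$. ∎

**Proof of Theorem 1.** Fix $\mathbf x\in\mathcal X^{2n}$. From each pair $\{i,n+i\}$, select one index by a fair coin, and run $D$ on the $n$ selected points. Let $\zeta\in\{-1,0,1\}^{2n}$ contain the resulting signs, with zeros elsewhere. The matrix $M(\mathbf x)=\mathbb E[\zeta\zeta^\top]$ has diagonal entries $1/2$.

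Take $J=\{1,\dots,n\}$ or $J=\{n+1,\dots,2n\}$. For every $S\subset J$, the vector $\zeta_S$ satisfies the hypothesis of Lemma A.1. Apply Lemma A.2 to both choices of $J$ and stack the two matrices. This gives a square matrix $A$ with unit diagonal and

$$A^\top A\preceq\frac2\kappa M(\mathbf x). \tag{4}$$

The matrices with these two properties form a compact convex set. Choose its unique element of least Frobenius norm. This choice is a semialgebraic, hence Borel, function of $M(\mathbf x)$.

The diagonal of (4) shows that every column has squared norm at most $1/\kappa<6$. If $\mathbf X\sim P^{2n}$, the selected points are i.i.d. from $P$, and so

$$R(A,f)\le\frac1{\kappa n}\,\mathbb E\big(\zeta^\top f(\mathbf X)\big)^2=\frac{V(D,f)}\kappa .\qquad∎$$

### A.2 From smoothers to designs

We use Freedman's inequality [11]. If martingale differences satisfy $|\delta_r|\le c$ and their conditional variances sum to at most $\sigma^2$ almost surely, then

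$$\Pr\Big(\Big|\sum_r\delta_r\Big|\ge1\Big)\le2\exp\Big(-\frac1{2\sigma^2+2c/3}\Big).$$

**Proof of Theorem 2.** Condition on $\mathbf X$, and note that $B\ge1$ because smoothers have unit diagonal. Start with $\ell=0\in\mathbb R^n$ and $\Omega=\{1,\dots,n\}$. For $r=n,n-1,\dots,1$, so that $|\Omega|=r$, put $N=\lceil\beta r\rceil$ and do the following.

1. Draw $i$ uniformly from $\Omega$.
2. For each $N$-element set $S\subset\Omega$ containing $i$, take the row of $A_N(\mathbf X_S)$ belonging to $i$ and extend it by zeros outside $S$. Let $b^{(r)}\in\mathbb R^n$ be the average of these rows.
3. Let $c_r$ be $\ell_i$ clipped to $[-1,1]$. Draw $Z_i\in\{-1,1\}$ with mean $c_r$, and put $e_r=Z_i-c_r$.
4. Add $e_rb^{(r)}$ to $\ell$ and remove $i$ from $\Omega$.

We have $b^{(r)}_i=1$, and later updates vanish at $i$. Hence the final $\ell$ equals $\mathbf Z$ unless clipping changes some value.

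*The error of $\ell$.* Given the past and the choice of $i$, the variable $e_r$ has mean zero, variance at most one and absolute value at most two. Orthogonality of martingale differences gives, for the final $\ell$,

$$\mathbb E\big(\ell^\top f(\mathbf X)\big)^2\le\sum_r\mathbb E\big(b^{(r)\top}f(\mathbf X)\big)^2\le\sum_rR\big(A_{\lceil\beta r\rceil},f\big). \tag{5}$$

The expectations in (5) include $\mathbf X$. The second step is Jensen's inequality. It uses that the random order is independent of $\mathbf X$ and that, under the averaging in step 2, $i$ is uniform in $S$.

*The probability of clipping.* Fix a unit $k$. Let $\delta_r=e_rb^{(r)}_k$ if $k\in\Omega\setminus\{i\}$ at step $r$, and let $\delta_r=0$ otherwise. These are martingale differences, and their sum is the value of $\ell_k$ when $k$ is drawn.

For $r\ge2$, put $\rho=(N-1)/(r-1)\le2\beta$. If $N=1$, then $\delta_r=0$. Otherwise, for $k\in\Omega\setminus\{i\}$, the entry $b^{(r)}_k$ is $\rho$ times the average of $A_N(\mathbf X_S)_{ik}$ over sets containing both $i$ and $k$. Thus $|\delta_r|\le4\beta\sqrt B$. For $k\in\Omega$, Jensen's inequality and double counting give

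$$\mathbb E[\delta_r^2\mid\text{past}]\le\frac{\rho^2}r\sum_{i\in\Omega\setminus\{k\}}\operatorname*{avg}_{S\ni i,k}A_N(\mathbf X_S)_{ik}^2=\frac\rho r\operatorname*{avg}_{S\ni k}\sum_{i\in S\setminus\{k\}}A_N(\mathbf X_S)_{ik}^2\le\frac{2\beta B}r .$$

The conditional variances therefore sum to at most $2\beta B\log n$. Since $\log n\ge2/3$, Freedman's inequality bounds the probability of clipping at $k$ by

$$2\exp\Big(-\frac1{8\beta B\log n}\Big)=2n^{-4}.$$

For every $\mathbf X$, clipping thus occurs with probability at most $2n^{-3}\le n^{-2}$. On that event we use $(\mathbf Z^\top f(\mathbf X))^2\le n\|f(\mathbf X)\|^2$, which contributes at most $\|f\|^2$ in expectation. Add this to (5) and divide by $n$. ∎

**Proof of Corollary 3.** Apply Theorems 1 and 2 to nearly optimal designs and smoothers to get the two inequalities. If $R_N=O(N^{-b})$ for some $b\in(0,1)$, the upper bound gives $V_n=O((\beta n)^{-b})$. Conversely, $R_{2n}\le6V_n$. Also $R_{2n+1}\le R_{2n}+1/n$, because one extra point can be predicted by zero and otherwise ignored. Letting $b\uparrow a$ proves the statements about exponents. ∎

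### A.3 Bounds with leading constant one

**Lemma A.3** (Harshaw et al. [15]). *Let $U$ be a matrix whose rows have squared norm at most $h>0$, and let $\gamma\in(0,1)$. The Gram–Schmidt walk design produces a sign vector with mean zero and*

$$\operatorname{Cov}(\mathbf Z)\preceq\big((1-\gamma)I+(\gamma/h)UU^\top\big)^{-1}.$$

**Lemma A.4.** *For every subspace $E\subset L^2(P)$ of finite dimension $q$, there is a design with $V(D,f)\le\operatorname{dist}(f,E)^2+4(q/n)^{1/3}$ for all $|f|\le1$.*

*Proof.* Put $\gamma=(q/n)^{1/3}$. Coin flips suffice if $q=0$ or $\gamma>1/2$, so assume neither holds. Fix a basis of $E$, and let $H$ be the orthogonal projection of $\mathbb R^n$ onto the span of the basis functions evaluated at $\mathbf X$. Row $i$ of $H$ has squared norm $H_{ii}$, and $\operatorname{tr}H\le q$.

At most $q/\gamma^2=\gamma n$ units have $H_{ii}>\gamma^2$. Assign these by independent coin flips. Assign the others by Lemma A.3, with $U$ consisting of their rows of $H$ and $h=\gamma^2$.

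Write $y=f(\mathbf X)$, so that $\|y\|^2\le n$. Taking $t=y$ in (3) gives

$$\mathbb E[(\mathbf Z^\top y)^2\mid\mathbf X]\le\gamma n+\frac{\|y-Hy\|^2}{1-\gamma}+\gamma\|y\|^2\le\|y-Hy\|^2+4\gamma n .$$

Finally, $\mathbb E\|y-Hy\|^2\le n\operatorname{dist}(f,E)^2$. ∎

**Lemma A.5.** *Let $v_1,\dots,v_n$ be i.i.d. vectors in a Euclidean space, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[v_1v_1^\top]$, extended by zeros. For $m\ge n$,*

$$\mathbb E\min_{z\in\{-1,1\}^n}\Big\|\sum_iz_iv_i\Big\|^2\ge n\Big(1-7\sqrt{n/m}\Big)\sum_{j>m}\lambda_j .$$

*Proof.* We may assume that the right side is positive. Put $\theta=\lambda_m>0$. Apply the linear contraction that lowers each eigenvalue to $\min(\lambda_j,\theta)$, which can only decrease the left side. Afterwards, $\mathbb E\langle v_1,u\rangle^2\le\theta\|u\|^2$ for all $u$, and

$$T:=\mathbb E\|v_1\|^2=m\theta+\sum_{j>m}\lambda_j .$$

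For an index set $J$ and a fixed bounded set $\mathcal U$, symmetrization and contraction [18] give

$$\mathbb E\sup_{u\in\mathcal U}\sum_{i\in J}|\langle v_i,u\rangle|\le|J|\sqrt\theta\sup_{u\in\mathcal U}\|u\|+2\,\mathbb E\sup_{u\in\mathcal U}\Big\langle\sum_{i\in J}\varepsilon_iv_i,u\Big\rangle, \tag{6}$$

where the $\varepsilon_i$ are independent fair signs.

Let $a=|J|$ and $b=n-a$. Applying (6) to the complement of $J$ and the unit ball gives

$$\mathbb E\max_z\Big\|\sum_{j\notin J}z_jv_j\Big\|\le b\sqrt\theta+2\sqrt{bT}.$$

Next, condition on the vectors outside $J$ and apply (6) to the set $\mathcal U$ of their signed sums. The last term of (6) then has expectation

$$2\sum_{j\notin J}\mathbb E\Big|\Big\langle\sum_{i\in J}\varepsilon_iv_i,v_j\Big\rangle\Big|\le2b\sqrt{a\theta T}.$$

It follows that

$$\mathbb E\max_z\Big|\sum_{i\in J,\,j\notin J}z_iz_j\langle v_i,v_j\rangle\Big|\le ab\theta+2(a\sqrt b+b\sqrt a)\sqrt{\theta T}\le\frac{n^2\theta}4+n\sqrt{2n\theta T}.$$

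A sum over ordered pairs $i\ne j$ is four times the average, over all subsets $J$, of the sum over $i\in J$, $j\notin J$. Since $\theta\le T/m$ and $m\ge n$,

$$\mathbb E\max_z\Big|\sum_{i\ne j}z_iz_j\langle v_i,v_j\rangle\Big|\le n^2\theta+6n\sqrt{n\theta T}\le7nT\sqrt{n/m}.$$

The diagonal terms of $\|\sum_iz_iv_i\|^2$ do not depend on $z$ and have total expectation $nT$. The claim follows because $T\ge\sum_{j>m}\lambda_j$. ∎

**Proof of Theorem 5.** For the upper bound, take $0\preceq\Pi\preceq I$ with $\operatorname{tr}\Pi\le m$. Include each of its eigenvectors independently, with probability equal to the eigenvalue, and let $E$ be the span of those included. Then $\mathbb E\dim E\le m$ and $\mathbb E\operatorname{dist}(f,E)^2=\langle f,(I-\Pi)f\rangle$. Draw $E$ independently of $\mathbf X$ and use the design of Lemma A.4. Concavity of the cube root gives the bound.

For the lower bound, the operators admitted in the definition of $w_{m'}$ form a closed, bounded, convex set of Hilbert–Schmidt operators. This set is therefore weakly compact. For a finitely supported distribution $\pi$ on $\mathcal F$, put $\Sigma_\pi=\sum_f\pi(f)\,f\otimes f$. The function $\operatorname{tr}((I-\Pi)\Sigma_\pi)$ is affine in each argument and weakly continuous in $\Pi$. The minimax theorem [9] gives

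$$w_{m'}=\sup_\pi\min_\Pi\operatorname{tr}\big((I-\Pi)\Sigma_\pi\big)=\sup_\pi\sum_{j>m'}\lambda_j(\Sigma_\pi).$$

Fix $\pi$ and set $v_i=(\sqrt{\pi(f)}\,f(X_i))_f$. The matrix $\mathbb E[v_1v_1^\top]$ has the same nonzero eigenvalues as $\Sigma_\pi$. Every design satisfies

$$\sup_{f\in\mathcal F}V(D,f)\ge\sum_f\pi(f)V(D,f)=\frac1n\,\mathbb E\Big\|\sum_iZ_iv_i\Big\|^2 .$$

Apply Lemma A.5 and take the supremum over $\pi$. ∎

### A.4 The efficiency criterion

Theorem 5 gives no lower bound in terms of widths at dimensions below $n$. To reach those dimensions, we return to Lemma A.1.

**Proof of Theorem 4.** We first prove (2). Put $\Lambda=\log(1/v)$, and choose a design $D$ with $\sup_{f\in\mathcal F}V(D,f)\le V_n+n^{-1/3}$.

*Step 1: signing a uniform subset.* Let $g=\lceil n^{2/3}\rceil$ and $N=2n+2g\le4n$. Draw $\mathbf X\sim P^N$ and an independent uniform subset $S\subset\{1,\dots,N\}$. If $|S|\ge n$, sign the first $n$ elements of $S$ using $D$ and the rest by coin flips. If $|S|<n$, sign all of $S$ by coin flips. Let $\zeta$ contain these signs, with zeros outside $S$, and put $M=\mathbb E[\zeta\zeta^\top\mid\mathbf X]$.

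The size $|S|$ has mean $n+g$ and variance at most $n$. Hence $\Pr(|S|<n)\le n/g^2\le n^{-1/3}$ and $\mathbb E(|S|-n)_+\le g+\sqrt n\le3n^{2/3}$. The expected number of units signed by coin flips is thus at most $4n^{2/3}$. For every $f\in\mathcal F$, with $y=f(\mathbf X)$,

$$\mathbb E[y^\top My]\le nV(D,f)+4n^{2/3}\le nv. \tag{7}$$

*Step 2: few directions are well balanced.* Let $Q=Q(\mathbf X)$ project onto the eigenvectors of $M$ with eigenvalue below $\sqrt v$, and let $k$ be its rank. We have $\operatorname{tr}M=N/2$. Lemma A.1 and the inequality $\log\mu\le\mu$ give

$$N\log\kappa\le\log\det M\le-\frac{k\Lambda}2+\frac N2 .$$

Therefore $k\le5N/\Lambda$ for every $\mathbf X$.

*Step 3: a predictor with small weights.* Put $\hat y_i=\sum_{j\ne i}Q_{ij}y_j$, so that $y_i-\hat y_i=((I-Q)y)_i+Q_{ii}y_i$. We have $I-Q\preceq M/\sqrt v$, $\sum_{i,j}Q_{ij}^2=k$ and $|y_i|\le1$. With (7), these give

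$$\frac1N\mathbb E\|y-\hat y\|^2\le\frac{2n\sqrt v}N+\frac{10}\Lambda\le\frac{11}\Lambda. \tag{8}$$

The last step uses $N\ge2n$ and $\sqrt v=e^{-\Lambda/2}\le1/\Lambda$.

*Step 4: passing to the population.* Choose $i$ uniformly, and condition on $i$ and $\mathbf X_{-i}$. Each $Q_{ij}$ is then a function of $X_i$. Define

$$\Psi:\mathbb R^{N-1}\to L^2(P),\qquad\Psi t=\sum_{j\ne i}t_jQ_{ij}(\cdot).$$

This operator does not depend on $f$. Step 2 gives $\mathbb E\|\Psi\|_{\rm HS}^2\le5/\Lambda$, and (8) says that $\mathbb E\|f-\Psi y_{-i}\|^2\le11/\Lambda$.

Set $s=5/(m\Lambda)$ and

$$\Pi=\mathbb E\big[\Psi\Psi^*(\Psi\Psi^*+sI)^{-1}\big].$$

Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le\mathbb E\|\Psi\|_{\rm HS}^2/s\le m$. Taking $t=y_{-i}$ in (3), we obtain for every $f\in\mathcal F$

$$\langle f,(I-\Pi)f\rangle\le\mathbb E\|f-\Psi y_{-i}\|^2+sN\le\frac{11}\Lambda+\frac{20n}{m\Lambda}\le\frac{31n}{m\Lambda}.$$

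This proves (2).

*Step 5: the equivalence.* If $V_n(\mathcal F_n)\to0$, then $\Lambda_n\to\infty$. Take $m_n=\lceil n/\sqrt{\Lambda_n}\rceil=o(n)$. For large $n$, (2) gives $w_{m_n}\le31/\sqrt{\Lambda_n}$, and then (1) gives $d_{2m_n}\to0$. So statement 1 implies statement 2. The reverse implication is Lemma A.4 applied to $E_n$. ∎
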